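# Learning from Non-Myopic Experts: Pairwise Interactions and the Exact Price of Truthfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

In online forecasting, a mechanism repeatedly selects one of $N$ experts, and an expert who wants to be selected later may profit from misreporting now. The best published mechanism that is exactly truthful for such experts has regret $O(\sqrt{TN}\log T)$ over $T$ rounds, and its authors conjectured that $\Omega(\sqrt{TN})$ is unavoidable. We disprove this conjecture and show that **the minimax regret is $\Theta(\min\{T,\sqrt T\log N\})$**, with no logarithmic gap. We expand an expert's selection probability exactly into interactions among rounds and identify the terms that truthfulness forbids. Their absence gives the lower bound. For the upper bound we introduce **BPT**, which moves probability between pairs of experts and uses bounded buffers to pay for its approximation error. **Exact truthfulness therefore costs a factor of order $\sqrt{\log N}$** whenever $\log N\le\sqrt T$. BPT also attains the optimal quantile regret and can be sampled exactly in expected polynomial time.

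**Keywords:** online learning, incentive compatibility, interaction effects, minimax regret

## 1 Introduction

Prediction with expert advice has minimax regret $\Theta(\sqrt{T\log N})$ when $\log N\le T$ (Cesa-Bianchi and Lugosi, 2006). This guarantee concerns the forecasts that experts report. When experts are rewarded for being selected, their reports need not be their beliefs. A forecaster who is behind, for example, may exaggerate to improve her chance of overtaking the leader.

Roughgarden and Schrijvers (2017) studied experts who care about their unnormalized weights. Freeman et al. (2020) obtained the classical regret for experts who maximize their probability of selection in the next round, and left non-myopic experts open. Frongillo et al. (2021) handled non-myopic experts under approximate truthfulness. Building on the event lotteries of Witkowski et al. (2023), Komiyama, Mehta and Mortazavi (2025) gave the first exactly truthful no-regret mechanism. Its regret is $O(\sqrt{TN}\log T)$ for $T\ge N$, and they conjectured a lower bound of $\Omega(\sqrt{TN})$ for all truthful mechanisms.

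Two obstacles stand in the way of a better rate. First, the value of an expert's score cannot depend on her rivals' scores in the same round. Lotteries ensure this by crediting one expert per round, which discards most of the data. Second, approximating exponential weights is not enough. An approximate gradient can lose a fixed amount around a closed loop of scores, and an adversary can repeat the loop.

We approach the first obstacle through an expansion resembling that of Liu and Xiong (2026). For policy improvement, they expand a performance difference exactly over subsets of decisions, use centering to eliminate terms, and bound the remainder by the accumulated size of the changes. Our expansion applies to selection probabilities. It identifies the interactions that must vanish and shows that a transfer between two experts has to respect only those two experts' constraints. The second obstacle needs a further ingredient. We pass the scores through buffers, whose overflow both bounds the loss around loops and finances a larger gain. The resulting mechanism is **BPT** (Buffered Pairwise Transfers).

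- **Interaction Structure:** Under any truthful mechanism, an expert's chance of selection on our test instances is unaffected by her correlation with other experts.
- **Optimal Mechanism:** BPT is strictly truthful and has regret $O(\sqrt T\log(eN/\nu))$ against the $\nu$-th best expert, for all $\nu$ at once and on every sequence.
- **Matching Lower Bound:** No weakly truthful mechanism improves this rate, capped at $T$, for $\nu=1$ or any $\nu\le N/64$.

## 2 Problem Formulation

We use the full-information model of Komiyama et al. (2025).

### 2.1 Online Forecasting

There are $N\ge2$ experts. In round $t\in[T]$, the mechanism selects $I_t\sim p_{t-1}$, each expert $i$ reports $r_{t,i}\in[0,1]$, and an outcome $o_t\in\{0,1\}$ is revealed. The distribution $p_t$ is a function of the reports and outcomes of the first $t$ rounds. A final expert $I_{T+1}\sim p_T$ is also selected.

The loss $\ell:[0,1]\times\{0,1\}\to[0,1]$ is strictly proper: $r=b$ uniquely minimizes $\mathbb E_{o\sim\mathrm{Bern}(b)}\ell(r,o)$. Define gains and scores by
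$$X_{t,i}=1-\ell(r_{t,i},o_t),\qquad S_t=\sum_{s\le t}X_s .$$

### 2.2 Truthfulness

A *belief* of expert $i$ is a distribution of $(o_t,r_{t,-i})_{t\le T}$ that is independent across rounds. Within a round, the outcome and the other reports may be correlated. Let $b_t$ be the probability it assigns to $o_t=1$.

A mechanism is **truthful** if, for every expert $i$, belief, pair of rounds $s\le t$, and history before $s$, the reports $(b_s,\dots,b_t)$ uniquely maximize the expectation of $p_{t,i}$. This is online incentive compatibility under belief independence. The mechanism is **weakly truthful** if uniqueness is dropped.

### 2.3 Learning Objective

Let $S_T^{(\nu)}$ be the $\nu$-th largest coordinate of $S_T$, and define
$$\mathrm{Reg}_T^{(\nu)}=S_T^{(\nu)}-\sum_{t=1}^T\langle p_{t-1},X_t\rangle .$$
The usual regret is $\mathrm{Reg}_T^{(1)}$. We seek the truthful mechanism with the smallest worst-case regret.

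## 3 BPT

Section 3.1 identifies the interactions that truthfulness allows. Section 3.2 builds a mechanism from them, and Section 3.3 shows that it is optimal.

### 3.1 An Interaction View of Truthfulness

For $Z\in\{0,1\}^{t\times N}$, consider the following test instance. Outcomes are independent fair bits. Expert $i$ reports $o_s$ if $Z_{s,i}=1$, in which case we call her *informed*, and reports $1/2$ otherwise. Let $P_i(Z)$ be the expectation of $p_{t,i}$ over the outcomes.

**Theorem 3.1 (Interaction expansion).** *For every weakly truthful mechanism,*
$$P_i(Z)=\sum_{U\subseteq[t]}\Big(\prod_{s\in U}Z_{s,i}\Big)J_{i,U}, \tag{1}$$
*where $J_{i,U}$ depends only on the entries $Z_{s,j}$ with $j\ne i$ and $s\notin U$.*

Interactions across rounds may have any order, but no term couples expert $i$ with a rival in the same round.

**Corollary 3.2 (Blindness to correlation).** *If the rows of $Z$ are independent, then $\mathbb EP_i(Z)$ is unchanged when column $i$ is replaced by an independent copy of itself.*

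Conversely, excluding these interactions suffices when the slopes are positive.

**Proposition 3.3 (Separable rules).** *Suppose $p_t$ is a function of $X_1,\dots,X_t$ and, for all $i$ and $s\le t$, $p_{t,i}$ is affine in $X_{s,i}$ with a positive slope that does not depend on the vector $X_s$. Then the mechanism is truthful.*

### 3.2 Buffered Pairwise Transfers

For $\eta>0$, let
$$F^\eta_i(z)=\frac{e^{\eta z_i}}{\sum_ke^{\eta z_k}},\qquad \Phi^\eta(z)=\frac1\eta\log\Big(\frac1N\sum_ke^{\eta z_k}\Big).$$
Set $F^0_i=1/N$ and $\Phi^0(z)=\frac1N\sum_kz_k$, so that $\nabla\Phi^\eta=F^\eta$ for all $\eta\ge0$.

BPT uses a large universal constant $K$ and a small universal constant $c_0$. We assume $T\ge c_0^{-2}$. For smaller $T$, run it with horizon $\lceil c_0^{-2}\rceil$; the regret is at most $T\le\sqrt T/c_0$.

**A ladder of learning rates.** Let $\eta_a=2^{-a}c_0/\sqrt T$ for $0\le a\le L$, where $L$ is determined by $1/T\le\eta_L<2/T$. Set $\eta_{L+1}=0$ and
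$$w_a=4^{-a}\ \ (1\le a\le L+1),\qquad w_0=1-\sum_{a=1}^{L+1}w_a,\qquad q_a=w_0+\dots+w_a .$$
Our target distribution is
$$\sum_{a=0}^{L+1}w_aF^{\eta_a}=F^0+\sum_{a=0}^Lq_a\big(F^{\eta_a}-F^{\eta_{a+1}}\big). \tag{2}$$

Fix a *stage* $a\le L$ and abbreviate
$$\eta=\eta_a,\quad\eta'=\eta_{a+1},\quad h=T\eta,\quad A=F^\eta,\quad B=F^{\eta'},\quad W=A+B,$$
$$f_{ij}=A_iB_j,\qquad g_{ij}=W_iB_j .$$
Since $A_i-B_i=\sum_{j\ne i}(f_{ij}-f_{ji})$, the stage would ideally transfer $f_{ij}(S_t)$ from $j$ to $i$. Transfers preserve total probability even when they are inaccurate.

**Pairwise sampling.** For an ordered pair $i\ne j$, draw independently across rounds
$$\hat X_t=\begin{cases}3e_i&\text{with probability }X_{t,i}/3,\\ 3e_j&\text{with probability }X_{t,j}/3,\\ 3\sum_{k\ne i,j}X_{t,k}e_k&\text{with probability }1/3,\\ 0&\text{otherwise.}\end{cases} \tag{3}$$
Then $\mathbb E\hat X_t=X_t$. This adapts the event lottery of Witkowski et al. (2023) to three parties, so its variance does not grow with $N$.

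**Buffers.** A *buffer* of radius $H$ with inputs $u_t$ starts at $m_0=0$ and evolves by
$$m_t=\mathrm{clip}_{[-H,H]}(m_{t-1}+u_t),\qquad d_t=m_{t-1}+u_t-m_t .$$
We call $d_t$ its *overflow*. This is the stop operator of hysteresis theory (Krasnosel'skii and Pokrovskii, 1989), and also one-dimensional projected gradient ascent (Zinkevich, 2003).

For the pair $(i,j)$, let $u_{t,k}=\hat X_{t,k}-\hat X_{t,j}$. For each $k$, let $m_{t,k}$ be a buffer of radius $3h$ with inputs $u_{t,k}$ and overflow $d_{t,k}$. Let $n_t$ be a buffer of radius $h$ with inputs $u_{t,i}$. The *lazy scores* are $\zeta_t=\sum_{s\le t}d_s\in\mathbb R^N$. The transfer from $j$ to $i$ is
$$x^a_{t,ij}=\mathbb E\Big[f_{ij}(\zeta_t)+\eta\,(2m_{t,i}+Kn_t)\,g_{ij}(\zeta_t)\Big], \tag{4}$$
where the expectation is over (3).

The first term changes only when a buffer overflows. The term with $m_{t,i}$ restores the incentive lost by delaying the scores. The term with $n_t$ bets on trends, in the spirit of Kapralov and Panigrahy (2011).

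> **Algorithm 1: Buffered Pairwise Transfers.** For $t=0,\dots,T$:
> 1. Define $x^a_{t,ij}$ by (4) for every stage $a$ and ordered pair $i\ne j$.
> 2. Set $p_{t,i}=\frac1N+\sum_{a=0}^Lq_a\sum_{j\ne i}(x^a_{t,ij}-x^a_{t,ji})$.
> 3. Select $I_{t+1}\sim p_t$ with fresh randomness.

**Proposition 3.4 (Validity and truthfulness).** *The vector $p_t$ is a distribution with $p_{t,i}\ge\frac12\sum_aw_aF_i^{\eta_a}(S_t)$, and it satisfies the hypothesis of Proposition 3.3.*

Each transfer has error of order $T\eta^2g_{ij}$, and $T\eta^2$ is a constant at the first stage. The central result is that this error does not accumulate over rounds.

**Theorem 3.5 (Gain of a stage).** *For every stage and all $X_1,\dots,X_T\in[0,1]^N$,*
$$G_a:=\sum_{t=1}^T\sum_{i\ne j}x^a_{t-1,ij}(X_{t,i}-X_{t,j})\ \ge\ \Phi^{\eta_a}(S_T)-\Phi^{\eta_{a+1}}(S_T)-O(T\eta_a).$$

### 3.3 Minimax Regret

**Theorem 3.6 (Upper bound).** *BPT is truthful. There is a universal $C_1$ such that, for every gain sequence and every distribution $\pi$ on $[N]$,*
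$$\sum_{t=1}^T\langle\pi-p_{t-1},X_t\rangle\le C_1\sqrt T\,\big(1+\mathrm{KL}(\pi\|F^0)\big).$$
*In particular, $\mathrm{Reg}^{(\nu)}_T\le C_1\sqrt T\log(eN/\nu)$ for all $\nu$.*

Let $\gamma=\frac12\sum_{o\in\{0,1\}}\big(\ell(\frac12,o)-\ell(o,o)\big)$ be the expected advantage of being informed. Strict properness gives $\gamma>0$, and the squared loss has $\gamma=1/4$.

**Theorem 3.7 (Lower bound).** *There is a universal $c_1>0$ such that, if $\nu=1$ or $\nu\le N/64$, every weakly truthful mechanism has a sequence on which*
$$\mathrm{Reg}_T^{(\nu)}\ge c_1\gamma\min\{T,\ \sqrt T\log(eN/\nu)\}.$$

Regret never exceeds $T$, so the two theorems determine the minimax rate for every fixed loss and all $N$ and $T$.

**Corollary 3.8 (Implementation).** *The selection $I_{t+1}$ can be sampled exactly in expected $\mathrm{poly}(N,T)$ real-arithmetic operations, counting exponentials as operations. Moreover, a truthful variant that does not know $T$ satisfies Theorem 3.6 at every horizon, with a larger constant.*

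The lower bound concerns the loss of the selected expert and the notion of truthfulness in Section 2.2. We do not claim it for averaged forecasts, or for the weaker notion in which experts regard their rivals' reports as fixed. The constants are not optimized.

## A Conventions, Notation, and Basic Estimates

### A.1 Conventions

Unmarked norms are $\ell_\infty$ norms, and $\Delta y_t=y_t-y_{t-1}$. We write $z\equiv z'$ if $z-z'$ is a multiple of the all-ones vector.

Within stage $a$, let
$$\kappa=\kappa_a=T\eta^2=\eta h=c_0^24^{-a}.$$
Since $h\ge1$, we have $\eta\le\kappa$. Also $T/h=1/\eta$ and $h^2\le T$.

The symbols $C,c$ denote positive universal constants that may change between lines. They do not depend on $K$ or $c_0$, provided $c_0$ is below a universal threshold. We choose $K\ge1$ in Appendix D, and then take $c_0$ small enough that $Kc_0^2$ meets the requirements of Appendix C.

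In any term indexed by $(i,j)$, the expectation and the random variables refer to the sampling (3) of that pair. With $\xi_t=\sum_{s\le t}(\hat X_s-X_s)$,
$$\zeta_t\equiv S_t+\xi_t-m_t,\qquad\|m_t\|\le3h,\qquad d_{t,j}=0. \tag{5}$$

A buffer satisfies $|d_t|,|\Delta m_t|\le|u_t|$, and $d_t\ne0$ implies $m_t=H\,\mathrm{sign}(d_t)$. Clipping is nondecreasing and $1$-Lipschitz. Hence raising one input by $3$ raises the current and every later buffer value by an amount in $[0,3]$.

If $\beta_0=0$ and $|\beta_t|\le H$, summation by parts gives
$$\Big|\sum_t\alpha_{t-1}\Delta\beta_t\Big|\le H\Big(|\alpha_0|+2\sum_t|\Delta\alpha_t|\Big). \tag{6}$$

### A.2 Weights and Centering

A *weight* is a nonnegative linear combination of products of at most four coordinates of $A$ and $B$. Weights are invariant under $\equiv$. The functions $1-A_i=\sum_{k\ne i}A_k$ and $1-B_i$ are weights.

**Lemma A.1 (Relative smoothness).** *Let $y$ be a weight and $z,v\in\mathbb R^N$.*

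*(a) $e^{-8\eta\|v\|}y(z)\le y(z+v)\le e^{8\eta\|v\|}y(z)$.*

*(b) If $\|v\|\le3$, then $|y(z+v)-y(z)-\langle\nabla y(z),v\rangle|\le C\eta^2y(z)$.*

*(c) If $\|v\|\le3$ and the factors of $y$ have indices in a set $E$, then*
$$|y(z+v)-y(z)|\le C\eta\,y(z)\Big(\sum_{k\in E}|v_k|+\sum_kW_k(z)|v_k|\Big).$$

*Proof.* It suffices to treat one product. The first two derivatives of $\log A_k$ in direction $v$ are
$$\eta(v_k-\langle A,v\rangle)\qquad\text{and}\qquad-\eta^2\,\mathrm{Var}_{l\sim A}(v_l).$$
The same holds for $B$ with $\eta'\le\eta$. Integrating the first formula gives (a). The two formulas bound the second directional derivative of $y$ by $C\eta^2\|v\|^2y$, so Taylor's theorem and (a) give (b). For (c), integrate the first derivative of $y$ along the segment and apply (a) to $y$ and $W_k$. ∎

**Lemma A.2 (Centering).** *Let $\xi$ be the sum of $\hat X_s-X_s$ over a fixed set of rounds. For every weight $y$, fixed $z$, and arbitrary random vector $v$ with $\|v\|\le7h$,*
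$$|\mathbb E\,y(z+\xi+v)-y(z)|\le C\kappa\,y(z).$$

*Proof.* The vector $\hat X_s-X_s$ has mean zero and norm at most $3$. The linear term in Lemma A.1(b) therefore vanishes in expectation, and for every $z'$,
$$|\mathbb E\,y(z'+\hat X_s-X_s)-y(z')|\le C\eta^2y(z'). \tag{7}$$
By independence, $\mathbb Ey(z+\xi)$ lies between $(1-C\eta^2)^Ty(z)$ and $(1+C\eta^2)^Ty(z)$. As in the visit-count bound of Liu and Xiong (2026), expanding the product bounds the relative error by $\sum_{r\ge1}(C\kappa)^r/r!=O(\kappa)$. By Lemma A.1(a), adding $v$ changes each realization by a factor between $e^{-56\kappa}$ and $e^{56\kappa}$. ∎

## B Proof of Theorem 3.1 and Its Consequences

*Proof of Theorem 3.1.* Fix $i$, $s$, and all rows of $Z$ except row $s$. Let $\varphi(r,o,\rho)\in[0,1]$ be the expectation of $p_{t,i}$ over the other rounds when, in round $s$, expert $i$ reports $r$, the outcome is $o$, and her rivals report $\rho$.

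Condition on the outcomes of the other rounds in which $i$ is informed. Her reports in all rounds other than $s$ are then truthful for a product belief. In round $s$, give her the belief that assigns probability $b$ to $(1,\rho)$ and $1-b$ to $(0,\rho_0)$. Weak truthfulness, averaged over the conditioning, shows that $r=b$ maximizes
$$b\,\varphi(r,1,\rho)+(1-b)\,\varphi(r,0,\rho_0).$$

We now use a classical argument for scoring rules (Savage, 1971). Fix $\rho_0$ and $\frac12\le b<b'\le1$. Let $D_1$ and $D_0$ be the increments of $\varphi(\cdot,1,\rho)$ and $\varphi(\cdot,0,\rho_0)$ from $b$ to $b'$. Optimality at $b'$ and at $b$ gives
$$-(1/b'-1)D_0\le D_1\le-(1/b-1)D_0 .$$
Thus $D_0\le0$, and $D_1$ lies in an interval of length at most $4(b'-b)|D_0|$ that does not depend on $\rho$.

Sum over a partition of $[\frac12,1]$ with mesh $\varepsilon$. The values $|D_0|$ sum to at most $1$, so $\varphi(1,1,\rho)-\varphi(\frac12,1,\rho)$ varies by at most $4\varepsilon$ with $\rho$. Letting $\varepsilon\to0$, it is constant in $\rho$. By symmetry, so is $\varphi(0,0,\rho)-\varphi(\frac12,0,\rho)$.

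Changing $Z_{s,i}$ from $0$ to $1$ changes $P_i$ by the average of these two constants. This difference therefore does not depend on row $s$.

Finally, every function of a binary column has a unique expansion of the form (1). Its coefficient $J_{i,U}$ is the iterated difference in $(Z_{s,i})_{s\in U}$, evaluated with the rest of column $i$ set to zero. Differences commute, so $J_{i,U}$ does not depend on row $s$ for any $s\in U$. ∎

*Proof of Corollary 3.2.* The factors of each term of (1) depend on disjoint sets of rows. Hence
$$\mathbb EP_i(Z)=\sum_U\Big(\prod_{s\in U}\mathbb EZ_{s,i}\Big)\mathbb EJ_{i,U}.$$
The same formula holds after the replacement. ∎

*Proof of Proposition 3.3.* Fix all reports of expert $i$ except the one in an upcoming round $s$, and replace $r_{s,i}\ne b_s$ by $b_s$. The slope is a function of the other rounds, so it is independent of $o_s$. The expectation of $p_{t,i}$ increases by
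$$\mathbb E[\text{slope}]\cdot\mathbb E[\ell(r_{s,i},o_s)-\ell(b_s,o_s)]>0 .$$
Correct the untruthful reports one at a time. ∎

## C Proof of Proposition 3.4 (Validity and Truthfulness)

Functions written without an argument in this appendix are evaluated at $S_t$.

### C.1 Validity

Transfers cancel in pairs, so $\sum_ip_{t,i}=1$. By (5), Lemma A.2, and $|2m_{t,i}+Kn_t|\le7Kh$,
$$|x^a_{t,ij}-f_{ij}|\le CK\kappa\,g_{ij}.$$
Since $\sum_j(g_{ij}+g_{ji})\le3W_i$, identity (2) gives
$$\Big|p_{t,i}-\sum_aw_aF_i^{\eta_a}\Big|\le CK\sum_{a=0}^L\kappa_a\big(F_i^{\eta_a}+F_i^{\eta_{a+1}}\big).$$
We have $\kappa_a\le4c_0^2\min\{w_a,w_{a+1}\}$. For small $Kc_0^2$, the right side is at most $\frac12\sum_aw_aF_i^{\eta_a}$.

### C.2 Slopes of One Transfer

Fix a stage, a pair $(i,j)$, and $s\le t$. Write the integrand in (4) as
$$\Psi=f(\zeta)+\eta\mu\,g(\zeta),\qquad\mu=2m_i+Kn,$$
omitting the time and pair indices. By (3), $x^a_{t,ij}$ is affine in $X_{s,k}$ for $k\in\{i,j\}$. Its slope is $\frac13\mathbb E[\tilde\Psi-\Psi]$, where $\Psi$ is computed with $\hat X_s=0$, $\tilde\Psi$ is computed with $\hat X_s=3e_k$, and all other samples agree. This slope does not depend on $X_s$.

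In both cases,
$$\tilde\Psi-\Psi=\big[f(\tilde\zeta)+\eta(\tilde\mu-\mu)g(\tilde\zeta)\big]-f(\zeta)+\eta\mu\big(g(\tilde\zeta)-g(\zeta)\big). \tag{8}$$
In the run with $\hat X_s=0$, we have $\zeta\equiv S_t+\xi-X_s-m$, where $\xi$ omits round $s$. Lemma A.2 thus gives, for every weight $y$ and $\|v\|\le3$,
$$|\mathbb Ey(\zeta+v)-y(S_t)|\le C\kappa\,y(S_t). \tag{9}$$

**The recipient, $k=i$.** Here $\tilde m_i-m_i=\theta\in[0,3]$, $\tilde n\ge n$, and $\tilde\zeta=\zeta+(3-\theta)e_i$. Since $g\ge f$ and $\partial_i\log f\le\eta$, the bracket in (8) is at least
$$(1+2\eta\theta)f(\tilde\zeta)\ge e^{\eta\theta}f(\tilde\zeta)\ge f(\zeta+3e_i).$$
Define the weight $y_{ij}=\big(A_i(1-A_i)+B_i\big)B_j$. The derivative
$$\partial_if=\eta A_i(1-A_i)B_j-\eta'A_iB_iB_j$$
is a difference of two weights, each at most $\eta y_{ij}$. Also $|\partial_ig|\le3\eta y_{ij}$ at every point. Integrating along $e_i$ and using (9) and $\eta|\mu|\le7K\kappa$ gives
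$$\frac{\partial x^a_{t,ij}}{\partial X_{s,i}}\ge\partial_if_{ij}-CK\kappa\eta\,y_{ij}. \tag{10}$$

**The donor, $k=j$.** Now $\theta=m-\tilde m\in[0,3]^N$ has $\theta_j=0$, and $\tilde n\le n$ and $\tilde\zeta\equiv\zeta+3e_j+\theta$. The function $f$ is nonincreasing in each coordinate outside $\{i,j\}$. Hence the bracket in (8) is at most
$$(1-2\eta\theta_i)f(\tilde\zeta)\le e^{-\eta\theta_i}f(\tilde\zeta)\le f(\zeta+3e_j).$$
The derivative $\partial_jf=\eta'A_iB_j(1-B_j)-\eta A_iA_jB_j$ is a difference of two weights, each at most $\eta g$. Lemma A.1(a) gives $|g(\tilde\zeta)-g(\zeta)|\le C\eta g(\zeta)$. By (9),
$$\frac{\partial x^a_{t,ij}}{\partial X_{s,j}}\le\partial_jf_{ij}+CK\kappa\eta\,g_{ij}. \tag{11}$$

### C.3 Summing the Slopes

Let $\Gamma_i^a=F_i^{\eta_a}(1-F_i^{\eta_a})$. Then $\sum_{j\ne i}y_{ij}\le\Gamma_i^a+\Gamma_i^{a+1}$.

We also have $1-A_i\le2(1-B_i)$. This is immediate if $B_i\le\frac12$. Otherwise $i$ has the largest score, so $A_i\ge B_i$. Consequently,
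$$\sum_{j\ne i}g_{ji}=B_i(2-A_i-B_i)\le3\Gamma_i^{a+1}.$$

Every transfer in $p_{t,i}$ has $i$ as an endpoint. So $p_{t,i}$ is affine in $X_{s,i}$, with a slope that does not depend on $X_s$. By (2), (10) and (11), this slope is at least
$$\sum_{a=0}^Lw_a\eta_a\Gamma_i^a-CK\sum_{a=0}^L\kappa_a\eta_a\big(\Gamma_i^a+\Gamma_i^{a+1}\big).$$
For all $a\le L$ we have $\kappa_a\eta_a\le4c_0^2w_a\eta_a$, and for $a<L$ we have $\kappa_a\eta_a=8c_0^2w_{a+1}\eta_{a+1}$. Since $\eta_LT<2$, every coordinate of $F^{\eta_L}$ is at least $e^{-2}/N$, so $\Gamma_i^{L+1}\le e^4\Gamma_i^L$. For small $Kc_0^2$, the slope is therefore at least $\frac12\sum_{a\le L}w_a\eta_a\Gamma_i^a>0$. ∎

## D Proof of Theorem 3.5 (Gain of a Stage)

Fix a stage and a gain sequence. We define a deterministic measure $V$ of how much the scores move. The first term of (4) loses at most $C(\kappa V+h)$, while the narrow buffer earns at least $K(c\kappa V-Ch)$.

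### D.1 Reference Buffers

For all $k,j$, let $m^*_{t,kj}$ be a buffer of radius $2h$ with the noiseless inputs $X_{t,k}-X_{t,j}$. Its overflow satisfies $d^*_{t,kj}=-d^*_{t,jk}$ and $|d^*_{t,kj}|\le1$. Define
$$\zeta^{*j}_t=\Big(\sum_{s\le t}d^*_{s,kj}\Big)_{k\in[N]},\qquad z_{t,j}=-\Phi^{\eta'}(\zeta_t^{*j}),$$
$$V=\sum_t\sum_{i\ne j}g_{ij}(z_{t-1})\,|d^*_{t,ij}| .$$
Then $z_0=0$ and $z_{t,j}=S_{t,j}-\Phi^{\eta'}(S_t-m^*_{t,\cdot j})$. Since $\Phi^{\eta'}$ is $1$-Lipschitz,
$$z_t\equiv S_t+\psi_t,\qquad\psi_0=0,\qquad\|\psi_t\|\le2h,\qquad\|\Delta z_t\|\le1. \tag{12}$$

Up to $\equiv$, the segment from $\zeta^{*j}_{t-1}$ to $\zeta^{*j}_t$ lies within $5h$ of $z_{t-1}$. Lemma A.1(a) therefore gives
$$|\Delta z_{t,j}|\le C\sum_kB_k(z_{t-1})|d^*_{t,kj}|.$$
Put $v_t=\sum_jW_j(z_{t-1})|\Delta z_{t,j}|$. By antisymmetry of $d^*$,
$$\sum_tv_t\le CV. \tag{13}$$
Lemma A.1(c) then yields
$$\sum_t\Big(\|\Delta A(z_t)\|_1+\|\Delta B(z_t)\|_1+\sum_{i\ne j}|\Delta f_{ij}(z_t)|\Big)\le C\eta V. \tag{14}$$

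By (5) and (12), $\zeta_t$ is within $5h$ of $z_t+\xi_t$ up to $\equiv$. Hence every weight $y$ satisfies
$$c\,y(z_t+\xi_t)\le y(\zeta_t)\le C\,y(z_t+\xi_t),\qquad|\mathbb Ey(\zeta_t)-y(z_t)|\le C\kappa\,y(z_t). \tag{15}$$

### D.2 Comparing Overflows

**Lemma D.1 (Wide and narrow buffers).** *Fix a pair, and let $(\mathcal F_t)$ be the filtration of its samples. Let $m$ and $m'$ be buffers of radii $H+h$ and $H$, where $H\in\{h,2h\}$, with overflows $d$ and $d'$. Suppose their inputs $u_t,u_t'\in[-3,3]$ are adapted and satisfy $\mathbb E[u_t-u'_t\mid\mathcal F_{t-1}]=0$. For a weight $y$, let $Y_t=y(z_t+\xi_t)$. Then*
$$\mathbb E\sum_tY_{t-1}|d_t|\le5\,\mathbb E\sum_tY_{t-1}|d'_t|+C\mathcal E(y),$$
*where*
$$\mathcal E(y)=\sum_t\Big(\frac{y(z_{t-1})}h+h\,\mathbb E\big|y(z_t+\xi_t)-y(z_{t-1}+\xi_t)\big|\Big).$$

*Proof.* Let $R_t=m_t-m'_t$ and $\epsilon_t=u_t-u'_t$. Then $|R_t|\le5h$, $|\Delta R_t|\le6$, and
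$$R_{t-1}+\epsilon_t=R_t+d_t-d'_t .$$
When the wide buffer overflows it is at its boundary, so $R_td_t\ge h|d_t|$. Squaring the last display gives
$$(R_{t-1}+\epsilon_t)^2\ge R_t^2+2h|d_t|-10h|d'_t| .$$
Multiply by $Y_{t-1}$, take expectations, and sum. The terms linear in $\epsilon_t$ vanish. Since $R_0=0$ and $Y_T\ge0$, summation by parts gives
$$2h\,\mathbb E\sum_tY_{t-1}\big(|d_t|-5|d'_t|\big)\le36\sum_t\mathbb EY_{t-1}+\sum_t\mathbb E[R_t^2\,\Delta Y_t]. \tag{16}$$

Split the increment of $Y$ as
$$\Delta Y_t=\big[y(z_t+\xi_t)-y(z_{t-1}+\xi_t)\big]+M_t,\qquad M_t=y(z_{t-1}+\xi_t)-Y_{t-1}.$$
The bracket contributes at most $25h^2$ times its expected absolute value to (16). By Lemma A.1(a) and (7),
$$|M_t|\le C\eta Y_{t-1},\qquad|\mathbb E[M_t\mid\mathcal F_{t-1}]|\le C\eta^2Y_{t-1}.$$
Since $|R_t^2-R_{t-1}^2|\le60h$,
$$\mathbb E[R_t^2M_t]\le C(\eta^2h^2+\eta h)\,\mathbb EY_{t-1}\le C\,\mathbb EY_{t-1}.$$
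Lemma A.2 gives $\mathbb EY_{t-1}\le Cy(z_{t-1})$. Substitute into (16) and divide by $2h$. ∎

We use the lemma with the weights $g_{ij}$ and $g_{ij}W_k$. For $y=g_{ij}W_k$, Lemma A.1(c), followed by Lemma A.2 for $y$ and each $yW_l$, gives
$$\mathbb E\big|y(z_t+\xi_t)-y(z_{t-1}+\xi_t)\big|\le C\eta\,y(z_{t-1})\big(|\Delta z_{t,i}|+|\Delta z_{t,j}|+|\Delta z_{t,k}|+v_t\big).$$
Since $\sum_iW_i=2$ and $B\le W$, the right side sums over $i,j,k$ to at most $C\eta v_t$. The same calculation applies to $g_{ij}$. By (13),
$$\sum_{i\ne j}\Big(\mathcal E(g_{ij})+\sum_k\mathcal E(g_{ij}W_k)\Big)\le C\big(1/\eta+\kappa V\big). \tag{17}$$

**Lemma D.2 (Variation and overflow).** *Let $d^n_t$ be the overflow of the buffer $n_t$. Then*
$$\sum_{i\ne j}\mathbb E\sum_t\big(|\Delta f_{ij}(\zeta_t)|+|\Delta g_{ij}(\zeta_t)|\big)\le C(\eta V+1), \tag{18}$$
$$\Lambda:=\sum_{i\ne j}\mathbb E\sum_tg_{ij}(\zeta_{t-1})|d^n_t|\ge cV-C/\eta. \tag{19}$$

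*Proof.* By Lemma A.1(c) and $d_{t,j}=0$, the left side of (18) is at most $C\eta\Omega$, where
$$\Omega=\sum_{i\ne j}\mathbb E\sum_tg_{ij}(\zeta_{t-1})\Big(|d_{t,i}|+\sum_kW_k(\zeta_{t-1})|d_{t,k}|\Big).$$
Use (15) to replace $\zeta_{t-1}$ by $z_{t-1}+\xi_{t-1}$. Apply Lemma D.1 to the buffer $m_{t,k}$ of radius $3h$ and the buffer $m^*_{t,kj}$ of radius $2h$. Their inputs have the same conditional mean. Since $d^*$ is deterministic, Lemma A.2 and (17) give
$$\Omega\le C\sum_t\sum_{i\ne j}g_{ij}(z_{t-1})\Big(|d^*_{t,ij}|+\sum_kW_k(z_{t-1})|d^*_{t,kj}|\Big)+C(1/\eta+\kappa V).$$
Because $\sum_ig_{ij}W_k=2g_{kj}$, this is at most $C(V+1/\eta)$, which proves (18).

For (19), apply Lemma D.1 with weight $g_{ij}$ to the buffer $m^*_{t,ij}$ of radius $2h$ and the buffer $n_t$ of radius $h$. Summing over pairs and using Lemma A.2, (15) and (17),
$$cV\le C\Lambda+C(1/\eta+\kappa V).$$
For small $c_0$, the term $C\kappa V$ is absorbed by the left side. ∎

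### D.3 The Lazy Term

Let $\varepsilon_{t,ij}=\mathbb Ef_{ij}(\zeta_t)-f_{ij}(z_t)$, so that $\varepsilon_{0,ij}=0$. By (14), (15) and (18),
$$|\varepsilon_{t,ij}|\le C\kappa\,g_{ij}(z_t),\qquad\sum_t\sum_{i\ne j}|\Delta\varepsilon_{t,ij}|\le C(\eta V+1).$$
Write $X_{t,i}-X_{t,j}=d^*_{t,ij}+\Delta m^*_{t,ij}$. Use the definition of $V$ for the first part and (6) for the second:
$$\Big|\sum_t\sum_{i\ne j}\varepsilon_{t-1,ij}(X_{t,i}-X_{t,j})\Big|\le C(\kappa V+h). \tag{20}$$

Let $\Theta=\Phi^\eta-\Phi^{\eta'}$. This function is invariant under $\equiv$, is $2$-Lipschitz, and has gradient $A-B$. Both $\Theta$ and its gradient vanish at $0$. Moreover,
$$\sum_{i\ne j}f_{ij}(z)(X_{t,i}-X_{t,j})=\langle\nabla\Theta(z),X_t\rangle .$$
By (12), $X_t\equiv\Delta z_t-\Delta\psi_t$. By (6) and (14),
$$\Big|\sum_t\langle\nabla\Theta(z_{t-1}),\Delta\psi_t\rangle\Big|\le C\kappa V.$$
Along the segment from $z_{t-1}$ to $z_t$, Lemma A.1(c) shows that $\nabla\Theta$ changes by at most $C\eta v_t$ in $\ell_1$. Since $\|\Delta z_t\|\le1$, (13) gives
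$$\sum_t\langle\nabla\Theta(z_{t-1}),\Delta z_t\rangle\ge\Theta(z_T)-C\eta V\ge\Theta(S_T)-4h-C\kappa V .$$
Together with (20), this proves
$$\sum_t\sum_{i\ne j}\mathbb E[f_{ij}(\zeta_{t-1})]\,(X_{t,i}-X_{t,j})\ge\Theta(S_T)-C(\kappa V+h). \tag{21}$$

### D.4 The Buffer Terms

Let $\beta_t$ be either $m_{t,i}$ or $n_t$, with radius $H\in\{3h,h\}$ and overflow $d^\beta_t$. Then
$$2\beta_{t-1}u_{t,i}=(\beta_t+d_t^\beta)^2-\beta_{t-1}^2-u_{t,i}^2\ge\Delta(\beta_t^2)+2H|d_t^\beta|-9 .$$
Multiply by $g_{ij}(\zeta_{t-1})/2$, take expectations, and sum. The conditional mean of $u_{t,i}$ is $X_{t,i}-X_{t,j}$.

By (6), (18) and $\sum_{i\ne j}g_{ij}(0)\le2$, the terms $\Delta(\beta_t^2)$ contribute at least $-Ch^2(\eta V+1)$. By (15), the constant terms contribute at least $-CT$. Multiplying by $\eta$ and using $h^2\le T$,
$$\eta\sum_t\sum_{i\ne j}\mathbb E[\beta_{t-1}g_{ij}(\zeta_{t-1})](X_{t,i}-X_{t,j})\ge\eta H\sum_{i\ne j}\mathbb E\sum_tg_{ij}(\zeta_{t-1})|d_t^\beta|-C(\kappa^2V+h).$$
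For $\beta_t=m_{t,i}$, discard the nonnegative overflow term. For $\beta_t=n_t$, that term equals $\kappa\Lambda$, which is at least $c\kappa V-Ch$ by (19).

Add these two bounds to (21), with coefficients $2$ and $K$:
$$G_a\ge\Theta(S_T)+\kappa V\big(K(c-C\kappa)-C\big)-CKh .$$
Fix the constants $c,C$ in this display. Take $K\ge2C/c$ and $c_0^2\le c/(2C)$. The coefficient of $V$ is then nonnegative, so $G_a\ge\Theta(S_T)-CKT\eta$. ∎

## E Proofs for the Algorithm

*Proof of Theorem 3.6.* Truthfulness follows from Propositions 3.3 and 3.4. By Theorem 3.5 and the telescoping used in (2),
$$\sum_t\langle p_{t-1},X_t\rangle=\Phi^0(S_T)+\sum_{a=0}^Lq_aG_a\ge\sum_{a=0}^{L+1}w_a\Phi^{\eta_a}(S_T)-CKT\eta_0 .$$
For $\eta>0$, Jensen's inequality gives $\Phi^\eta(S_T)\ge\langle\pi,S_T\rangle-\mathrm{KL}(\pi\|F^0)/\eta$. Also $\Phi^0(S_T)\ge\langle\pi,S_T\rangle-T$. The claimed bound follows from
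$$\sum_{a=0}^L\frac{w_a}{\eta_a}\le\frac{2\sqrt T}{c_0},\qquad w_{L+1}T=\frac{T\eta_L^2}{4\eta_0^2}\le\frac1{c_0^2},\qquad T\eta_0=c_0\sqrt T .$$
For $\mathrm{Reg}^{(\nu)}_T$, take $\pi$ uniform on the $\nu$ best experts. ∎

*Proof of Corollary 3.8.* We use the following result of Huber (2016). Given $\varepsilon>0$ and a coin of unknown bias $\theta$ with $2\theta\le1-\varepsilon$, one can simulate a coin of bias exactly $2\theta$ using $O(1/\varepsilon)$ flips in expectation.

Each integrand in (4) has absolute value at most $2$ when $Kc_0^2$ is small. Simulating each one once gives an unbiased estimate $\hat p_i$ of $p_{t,i}$ with $|\hat p_i|\le M:=1+4N(L+1)$. Flipping a coin of bias $(1-\hat p_i/M)/2$, with a fresh estimate each time, gives bias $(1-p_{t,i}/M)/2$.

Proposition 3.4 gives $p_{t,i}\ge w_{L+1}/(2N)\ge1/(8NT)$. Doubling the coin and taking its complement therefore produces bias $p_{t,i}/M$ in expected polynomial time. Now repeatedly choose $i$ uniformly and accept it with this coin, as in the Bernoulli race of Dughmi et al. (2017). The output has law $p_t$, and the expected number of trials is $NM$.

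For an unknown horizon, restart BPT on epochs of lengths $1,2,4,\dots$. Theorem 3.6 applies to an unfinished epoch by padding it with zero gains, and the bounds sum geometrically. Slopes with respect to earlier epochs are zero. To make them positive, for $t\ge1$ mix in, with weight $2^{-t}$, the distribution
$$i\mapsto\frac1N\Big(1+\frac{S_{t,i}-\Phi^0(S_t)}t\Big).$$
It has constant positive slopes, so Proposition 3.3 applies. The mixing adds at most $1$ to the regret. ∎

## F Proof of Theorem 3.7 (Lower Bound)

We use the test instances of Section 3.1 with a random matrix $Z$, independent of the outcomes. Given $Z$, the expected gain of expert $i$ in round $t$ is a common constant plus $\gamma Z_{t,i}$. It suffices to bound the expected regret from below.

**Few experts.** Suppose $\nu=1$ and $N<64$. In each round, let a fair coin decide whether expert $1$ alone is informed or all the other experts are. The selected expert is informed $T/2$ times in expectation. The best expert is informed $T/2+\Omega(\sqrt T)$ times in expectation, which proves the claim in this case.

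**Construction.** Assume from now on that $N\ge64\nu$. Set
$$D=\min\Big\{\Big\lfloor\log_{16}\frac N{4\nu}\Big\rfloor,\ \lfloor4\sqrt T\rfloor\Big\},\qquad\delta=\frac1{8\sqrt T},\qquad\alpha=\frac{1-D\delta}2\ge\frac14 .$$
For $\sigma\in\{-1,0,1\}$, define a law on $\{0,\dots,D+1\}$ by
$$Q_\sigma(0)=\alpha-\sigma\delta,\qquad Q_\sigma(1)=\dots=Q_\sigma(D)=\delta,\qquad Q_\sigma(D+1)=\alpha+\sigma\delta .$$
In *world* $\sigma$, the rounds have independent states $\omega_t\sim Q_\sigma$.

Each expert independently receives a type $(\tau,k)$. The sign $\tau\in\{-1,1\}$ is uniform, and the independent *skill* $k\in\{0,\dots,D\}$ has probability $\lambda_k\propto16^{-k}$. Type $(1,k)$ is informed when $\omega_t\ge D+1-k$. Type $(-1,k)$ is informed when $\omega_t\le k$. In world $\sigma$, type $(\tau,k)$ is therefore informed with probability $\alpha+(k+\sigma\tau)\delta$.

**Skilled experts are rarely selected.** Fix $0\le t<T$. Let $\bar P_i(k,Z_{-i})\ge0$ be the average of $P_i(Z)$ when column $i$ has independent $\mathrm{Bern}(\alpha+k\delta)$ entries and the other columns are $Z_{-i}$.

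Given the types, the rows of $Z$ are independent. The law of $Z_{-i}$ does not depend on the type of $i$. Corollary 3.2 gives
$$\Pr\nolimits_\sigma\big(I_{t+1}=i,\ i\text{ has type }(\tau,k)\big)=\frac{\lambda_k}2\,\mathbb E_\sigma\bar P_i(k+\sigma\tau,Z_{-i}). \tag{22}$$
Define
$$\Xi_\sigma=\sum_i\sum_{k=1}^D\lambda_k\,\mathbb E_\sigma\bar P_i(k,Z_{-i}).$$
By (22), $\Xi_0$ is the probability that the expert selected in world $0$ has positive skill.

For $\sigma=\pm1$, sum (22) over all $i$ and over the types $(\sigma,k-1)$ with $1\le k\le D$. These events are disjoint and $\lambda_{k-1}/2=8\lambda_k$. Hence $\Xi_{\pm1}\le1/8$.

Pointwise, $Q_0\le(1-\delta^2/\alpha^2)^{-1/2}\sqrt{Q_1Q_{-1}}$, and $\delta^2/\alpha^2\le1/(4T)$. Therefore
$$Q_0^{\otimes t}\le\sqrt{4/3}\,\sqrt{Q_1^{\otimes t}Q_{-1}^{\otimes t}}\le Q_1^{\otimes t}+Q_{-1}^{\otimes t}.$$
The types have the same law in all three worlds and $\bar P_i\ge0$, so
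$$\Xi_0\le\Xi_1+\Xi_{-1}\le\tfrac14 .$$
In world $0$, the selected expert thus has expected skill at most $D/4$ in every round.

**The comparator.** Since $N\ge2(D+1)\nu$, some type is shared by at least $\nu$ experts. Among such types, choose one of largest skill. Experts of one type have identical scores, so $S_T^{(\nu)}$ is at least the score of this type.

The number of experts of type $(1,D)$ is binomial with mean
$$N\lambda_D/2\ge\tfrac{15}{32}N\,16^{-D}\ge\nu .$$
A binomial variable is at least the floor of its mean with probability at least $\frac12$ (Kaas and Buhrman, 1980). The chosen type therefore has expected skill at least $D/2$.

The choice depends only on the types, so in world $0$,
$$\mathbb E\,\mathrm{Reg}_T^{(\nu)}\ge\gamma\,\delta T\Big(\frac D2-\frac D4\Big)=\frac{\gamma D\sqrt T}{32}.$$
Since $D\ge c\min\{\log(eN/\nu),\sqrt T\}$, the theorem follows. ∎
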